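# Exact Off-Policy (or Black-Box) Sampling Without a Bound on the Importance Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

Logged data can replace a simulator if trajectories from one policy can be turned into exact samples from another. Rejection sampling does this when a bound on the importance ratio is known, and other exact methods need the distribution of the ratio. In this paper we determine the cost of exact sampling when neither is available. We show that a rule based on the running sum of the ratios is exact. On every instance, and for a wide class of cost functions, no exact method beats it by more than the cost of one trajectory. When the ratio has variance $\sigma^2$, producing $k$ independent samples takes order $\sigma^2k^2$ trajectories, and we identify the sharp constant. Matching lower bounds hold for range-preserving unbiased estimators and for generators that adaptively query a black-box density.

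## Introduction

*Importance sampling* (IS) corrects an expectation for the mismatch between a *behavior policy* $\beta$ and an *evaluation policy* $\pi$. Some tasks need more than an expectation. To test a learning algorithm on logged data, for example, one must feed it unweighted trajectories distributed as if $\pi$ had produced them (Li et al. 2011; Dudík et al. 2012; Mandel et al. 2016).

The standard tool is rejection sampling (von Neumann 1951), which needs an upper bound on the importance ratio. If only the probabilities of the chosen actions were logged, such a bound is unknown. For two Gaussian policies with different means and equal variances, it does not exist.

The same obstacle arises outside reinforcement learning. Generators for a density given as a black box rely on side information about its shape (Devroye 1986; Hörmann, Leydold, and Derflinger 2004). Exact schemes for communicating a sample need either a bound on the ratio or its distribution function, which is usually intractable (Flamich 2023). Shin, Pang, and Jun (2026) recently removed the need for a threshold in *approximate* sampling. To our knowledge, the complexity of *exact* sampling from ratio values alone has remained open.

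Our starting point is a device of Chandak, Shankar, and Thomas (2021). Because the ratio has mean one, it provides a control variate that moves the long tail of an IS estimator to either side. They use the two resulting estimators to bound the variance of returns. We use the *gap* between the two, which measures how much probability under $\pi$ the data have not yet accounted for.

Stopping when this gap closes gives an exact sample. The resulting rule extends the extra head scheme of Holroyd and Peres (2005) from two-valued to general weights. Our main contribution is the converse: every exact method must wait for the same gap, and so this rule is optimal on every instance. We then determine the cost of many samples, and derive consequences for black-box generation and for communicating a sample.

**Advantages:** The sampler (a) is exact for every ratio, bounded or not, (b) has no tuning parameter and stores a single number, (c) has a running time whose law is known exactly, and (d) is optimal up to the cost of one trajectory.

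**Limitations:** (a) The ratio must be correctly normalized. (b) The running time is finite almost surely, but its mean is infinite. We prove that both of these are unavoidable. (c) Our lower bounds concern general-purpose methods. They do not cover methods that exploit further structure, such as log-concavity or full knowledge of both policies in a Markov decision process.

## Background and Problem Statement

Let $\mathcal H$ be the measurable space of all possible logged trajectories. A trajectory records the probabilities with which its actions were chosen. Its importance ratio
$$\rho=\prod_t \frac{\pi(A_{(t)}|S_{(t)})}{\beta(A_{(t)}|S_{(t)})}$$
is therefore a known function $\rho:\mathcal H\to[0,\infty)$. Nothing below uses this product form.

Let $\mathcal P$ be the set of all laws $P$ on $\mathcal H$ with $\mathbb E_P[\rho]=1$. For $P\in\mathcal P$, define the *target law*
$$\Pi_P(A):=\mathbb E_P[\rho\,\mathbf 1_A].$$
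If $P$ is the law of a trajectory under $\beta$, and $\beta$ covers the support of $\pi$, then $\Pi_P$ is the law of a trajectory under $\pi$.

For trajectories $H_1,H_2,\dots$, write $\rho_i:=\rho(H_i)$ and
$$\bar\rho_n:=\frac1n\sum_{i=1}^n\rho_i,\qquad S_n:=\sum_{i=1}^n(\rho_i-1),\qquad \sigma^2:=\mathbb V_P[\rho].$$
Let $G:\mathcal H\to[0,1]$ be the normalized return, and let $x_+:=\max(x,0)$. We write $\Pr_Q$ and $\mathbb E_Q$ when the trajectories are i.i.d. with law $Q$, and omit the subscript when $Q=P$.

A *$k$-sampler* reads the trajectories in order and may use an independent random seed. At a stopping time $N$ it outputs $(Y_1,\dots,Y_k)\in\mathcal H^k$. The outputs need not be among the trajectories read. The sampler is *$\delta$-accurate* if, for every $P\in\mathcal P$, it halts almost surely and its output law is within $\delta$ of $\Pi_P^{\otimes k}$ in total variation. It is *exact* if $\delta=0$. A *sampler* is a $1$-sampler.

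We study *exact off-policy sampling* (EOS) and *range-preserving estimation* (RPE).

**EOS Problem:** Find an exact $k$-sampler for which $N$ is as small as possible.

**RPE Problem:** Find a stopping time $N$, as small as possible, and an estimate $\hat\mu\in[0,1]$ computed at time $N$, such that $N<\infty$ almost surely and $\mathbb E_P[\hat\mu]=\mathbb E_P[\rho G]$ for all $P\in\mathcal P$.

**Remark 1.** An exact sampler solves the RPE problem with $\hat\mu=G(Y_1)$. The usual IS estimate does not, since it can exceed one.

The upper bounds need only the following assumption.

**Assumption 1.** *The trajectories are i.i.d. with a law $P\in\mathcal P$.*

The lower bounds also require that no bound on the ratio is available in advance, and that the data are off-policy.

**Assumption 2.** *The function $\rho$ is unbounded on $\mathcal H$, and $\Pr(\rho=1)<1$. For the RPE problem, $\rho$ is unbounded on each of $\{G=0\}$ and $\{G=1\}$.*

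Assumption 2 allows $\rho$ to be bounded under the actual law $P$.

## Naïve Methods

One could guess a bound $B$, or estimate it from the data (Caffo, Booth, and Davison 2002), and accept $H_i$ with probability $\min(1,\rho_i/B)$. Alternatively, one could read a fixed batch and select one of its members using the ratios. Such methods keep producing outputs even when the observed ratios average to less than one. This alone rules out exactness. All proofs are in the appendix.

**Property 1.** *Let $\rho$ be unbounded on $\mathcal H$. If $\Pr_Q(N<\infty)=1$ for some law $Q$ with $\mathbb E_Q[\rho]<1$, then the sampler is not exact.*

Many methods use the ratios only up to a common factor. No exact method can do so.

**Property 2.** *Let $\rho$ be unbounded on $\mathcal H$. No sampler halts almost surely with output law $\rho\,dQ/\mathbb E_Q[\rho]$ for every $Q$ with $0<\mathbb E_Q[\rho]<\infty$.*

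An exact sampler must therefore use the identity $\mathbb E[\rho]=1$. *How can this identity tell us when to stop?*

## Exact Off-Policy Sampling

For a constant $\xi$, the control variate of Chandak, Shankar, and Thomas (2021) gives the unbiased estimator
$$\hat\mu_\xi:=\xi+\frac1n\sum_{i=1}^n\rho_i\,\big(G(H_i)-\xi\big).$$
The estimator $\hat\mu_0$ is never below zero, and $\hat\mu_1$ is never above one. They assign the worst and the best return, respectively, to whatever target mass has not been seen. Their gap is
$$\hat\mu_1-\hat\mu_0=1-\bar\rho_n=-S_n/n.$$
We stop when this gap closes, up to a random tolerance. For an independent $U\sim\mathrm{Uniform}(0,1)$, let
$$\tau:=\min\{n\ge1:\ S_n\ge -U\}.$$

> **Algorithm 1: Running-Sum Sampler**
> 1. Draw $x\sim\mathrm{Uniform}(0,1)$.
> 2. Read the next trajectory $H$ and set $x\leftarrow x+\rho(H)-1$.
> 3. If $x\ge0$, **return** $H$. Otherwise go to line 2.

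**Theorem 1.** *Under Assumption 1, $\tau<\infty$ almost surely and $H_\tau$ has law $\Pi_P$.*

The probability that the sampler is still running equals the expected positive part of the gap.

**Theorem 2.** *Under Assumption 1, for every $n\ge1$,*
$$\Pr(\tau>n)=\Delta_n:=\mathbb E\big[(1-\bar\rho_n)_+\big].$$
*If $\sigma<\infty$, then $\Delta_n\le\sigma/(2\sqrt n)$ and $\sqrt n\,\Delta_n\to\sigma/\sqrt{2\pi}$.*

**Remark 2.** Since $\tau$ is a stopping time, the unread trajectories remain i.i.d. Algorithm 1 can be restarted on them, even with a new evaluation policy chosen from the earlier outputs. This replays an episodic learning algorithm exactly, provided $\beta$ covers the policies it selects.

## Optimality on Every Instance

The tail in Theorem 2 is heavy even when $\rho$ is bounded under $P$. One might hope to learn the bound from the data and recover the geometric tail of rejection sampling. We now show that this is impossible.

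### The Mass That Was Never Seen

Suppose the observed ratios average to $m<1$. The missing mass $1-m$ could sit on a very rare trajectory with a very large ratio, and that trajectory could have either extreme return. A valid method must reserve probability $1-m$ to wait for it.

**Lemma 1.** *Let $\rho$ be unbounded as in Assumption 2, and let $Q$ be a law with $m:=\mathbb E_Q[\rho]<1$. Every $\delta$-accurate $k$-sampler satisfies*
$$\Pr\nolimits_Q(N<\infty)\le m^k+\delta.$$
*Every solution of the RPE problem satisfies $\Pr_Q(N<\infty)\le m$.*

Taking $Q$ to be an exponential tilt of $P$ turns Lemma 1 into a constraint in an optimal stopping problem for the walk $S_n$. The time $\tau$ meets this constraint with equality and nearly solves that problem.

Call $\varphi$ an *admissible cost* if
$$\varphi(n)=\int_{(0,1)}(1-z^n)\,\Lambda(dz)$$
for a positive measure $\Lambda$ with $\varphi(1)<\infty$. Examples are $1-z^n$, $\ln(1+n)$, and $n^\alpha$ for $0<\alpha<1$.

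**Theorem 3 (Instance optimality).** *Under Assumptions 1 and 2, let $N$ be the stopping time of any exact sampler, or of any solution of the RPE problem. For every admissible cost $\varphi$,*
$$\mathbb E[\varphi(\tau)]\le\mathbb E[\varphi(N)]+\varphi(1).$$
*If $\rho$ is integer-valued under $P$, the term $\varphi(1)$ can be dropped.*

No moment condition is needed, and the competing method may be designed for the particular $P$ and $\varphi$.

**Corollary 1.** *In the setting of Theorem 3,*
$$\mathbb E\big[\sqrt N\big]=\infty\qquad\text{and}\qquad\limsup_{n\to\infty}\frac{\Pr(N>n)}{\Pr(\tau>n)}\ge1.$$

**Remark 3.** If $\rho$ is bounded under $P$, the proofs use validity only for laws under which $\rho$ is bounded. Knowing that a bound exists therefore does not help unless its value is known.

## Drawing Many Samples

Let $\tau_k$ be the number of trajectories read by $k$ successive runs of Algorithm 1. With a known bound, the cost of $k$ samples is linear in $k$. Without one, a sampler could try to share the cost of learning the ratios among its outputs. The next theorem shows that $n$ trajectories yield order $1/\Delta_n$ exact samples at best, and that restarting attains this order.

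**Theorem 4.** *Under Assumptions 1 and 2, for all $n,k\ge1$ and every exact $k$-sampler,*
$$\Pr(\tau_k>k+n)\le2k\Delta_n,\qquad\Pr(N\le n)\le\frac4{k\Delta_n}.$$

When the variance is finite, restarting also has the best constant, even among methods that are only asymptotically exact.

**Theorem 5.** *Under Assumptions 1 and 2, let $\sigma<\infty$. Then $\tau_k/k^2$ converges in law to $\sigma^2/(4Z^2)$, where $Z$ is standard normal. If $N_k$ is the stopping time of a $\delta_k$-accurate $k$-sampler and $\delta_k\to0$, then for every $s>0$,*
$$\limsup_{k\to\infty}\mathbb E\big[e^{-sN_k/k^2}\big]\le e^{-\sigma\sqrt{s/2}}=\lim_{k\to\infty}\mathbb E\big[e^{-s\tau_k/k^2}\big].$$

**Remark 4.** The familiar effective sample size of IS is $n/(1+\sigma^2)$. The number of exact samples in the same data is only of order $\sqrt n/\sigma$.

## Sampling from a Black-Box Density

A *generator* evaluates a density $f$ at $N$ adaptively chosen points and then outputs a point. It is *universal* if, for every Borel density $f$, it halts almost surely and its output has density $f$.

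Algorithm 1 is a universal generator on $\mathbb R^d$: draw proposals from any positive density $q$ and use $\rho=f/q$. A competing generator has more power than the samplers above, since it chooses where to look. In the worst case this does not help.

**Theorem 6.** *Fix any universal generator on $[0,1)$.*

*(a) Let $f_0\not\equiv1$ be a density that is constant on each cell of a partition into finitely many equal intervals. Let $\tau$ be the running time of Algorithm 1 for $f_0$ with uniform proposals. For every admissible cost $\varphi$,*
$$\mathbb E[\varphi(\tau)]\le\sup_f\mathbb E_f[\varphi(N)]+\varphi(1),$$
*where $f$ ranges over step functions with the same distribution of values as $f_0$.*

*(b) For every $\eta\in(0,1)$, there is a density $f$ with values in $\{1-\eta,1,1+\eta\}$ for which $\mathbb E_f[\sqrt N]=\infty$.*

The law of $\tau$ is the same for all $f$ in part (a), so Algorithm 1 is minimax on each such class up to the cost of one query. By part (b), no universal generator has finite expected time on all densities close to the uniform one.

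## Communicating a Sample

If two parties share the sequence $(H_i)$, one can send the other a sample by transmitting $\tau$. Despite its heavy tail, $\tau$ has a short description.

**Theorem 7.** *Under Assumption 1, $\mathbb E[\ln\tau]\le\mathbb E[\rho\ln\rho]+2=\mathrm{KL}(\Pi_P\|P)+2$.*

**Corollary 2.** *Let $(X,Y)$ have mutual information $\mathcal I<\infty$ bits. Given $X$, run Algorithm 1 on shared draws from $P_Y$ with $\rho=dP_{Y|X}/dP_Y$. Then $(X,H_\tau)$ has the law of $(X,Y)$, and the entropy of $\tau$ is at most $\mathcal I+\log_2(\mathcal I+1)+6$ bits.*

Flamich (2023) proves this rate for greedy Poisson rejection sampling. He lists, as obstacles to using it, the need to compute the distribution function of the ratio and to solve a differential equation. Algorithm 1 needs neither, and it halts almost surely for unbounded ratios.

## Related Work

Letac (1975) studied stopping times that select a sample with a given density from an i.i.d. sequence with a given law. The classical lower bound for such rules is $\mathbb E[N]\ge\operatorname{ess\,sup}\rho$ (see Devroye 1986; Goc and Flamich 2024). It is finite for bounded ratios, so it does not detect the phenomenon in Corollary 1.

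Greedy rejection sampling (Harsha et al. 2010) and its Poisson version (Flamich 2023) handle unbounded ratios by integrating against the proposal. The Poisson functional representation (Li and El Gamal 2018) is defined for all ratios, but its usual stopping test uses a bound. Flamich and Gündüz (2026) point to approximate samplers for the unbounded case. Sharper code lengths than that of Corollary 2 are known when the distributions are fully specified (Flamich et al. 2026); what is new in Corollary 2 is the weaker access to them. Approximate sampling is analyzed by Block and Polyanskiy (2023) and by Shin, Pang, and Jun (2026).

The closest construction comes from shift-coupling. For $\rho=\mathbf 1_A/P(A)$, the time $\tau$ is the extra head scheme $X^{\mathrm{walk}}$ of Holroyd and Peres (2005), which builds on Liggett (2002). Last, Mörters, and Thorisson (2014) use the same balancing principle for random measures. Theorem 1 is an extension of these results, and Theorem 2 follows from a formula of Kac (1954).

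That literature also has lower bounds. Liggett (2002) shows that extra head schemes on $\mathbb Z$ have infinite half moment, and Mörters and Redl (2017) prove optimality for concave costs among unbiased shifts of Brownian motion. These results require the shift to preserve the law of the whole surrounding process. They do not constrain a method that only has to output one correct sample: for coin tosses, taking the first head does that in geometric time. Our bounds apply to all exact samplers and arise from ignorance of the tail.

The rare-atom perturbation in Lemma 1 follows Bahadur and Savage (1956) and Jacob and Thiery (2015). Bounding a stopping problem through the maximum of a killed walk goes back to Darling, Liggett, and Taylor (1972).

## Worked Examples

We illustrate the results on two one-step domains. All values are analytic.

**Two actions:** Let $\beta$ be uniform on two actions and let $\pi$ be deterministic, so that $\rho\in\{0,2\}$. With $r=\lfloor n/2\rfloor$, Theorem 2 gives
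$$\Pr(\tau>n)=\binom{2r}{r}2^{-2r-1}.$$
A sampler that is told $\rho\le2$ needs two trajectories per output on average. An exact sampler that is given no bound cannot improve on $\tau$ for any admissible cost, and it needs order $k^2$ trajectories for $k$ outputs.

**Gaussian policies:** Let $\beta=\mathcal N(0,1)$ and $\pi=\mathcal N(1,1)$. The ratio is unbounded, so rejection sampling does not apply. Here $\sigma^2=e-1$. Algorithm 1 halts within $10^4$ trajectories with probability above $0.993$, and $\mathbb E[\ln\tau]\le2.5$.

## Conclusion

We determined the cost of exact sampling from importance ratios when no bound on them is known. The gap between two control-variate estimators gives a stopping rule, the law of its running time, and the obstruction that every other method faces. The rule is optimal up to the cost of one trajectory for a single sample. For many samples and finite variance, it is asymptotically optimal.

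## Broader Impact

**Note to a wider audience:** A real log is finite, so Algorithm 1 may exhaust it. Discarding those runs introduces bias. With $n$ logged trajectories, the total variation error of a single output is then at most $\Delta_n$. When a valid and moderate bound on the ratio is available, ordinary rejection sampling is preferable, which is a reason to enforce such a bound when data are collected.

**Future research directions:** In a Markov decision process, every per-step ratio has conditional mean one. We have not determined how far these additional identities reduce the cost. The sharp constant in Theorem 4 for ratios of infinite variance also remains open.

## References

Bahadur, R. R.; and Savage, L. J. 1956. The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* 27.

Block, A.; and Polyanskiy, Y. 2023. The sample complexity of approximate rejection sampling with applications to smoothed online learning. *COLT*.

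Caffo, B. S.; Booth, J. G.; and Davison, A. C. 2002. Empirical supremum rejection sampling. *Biometrika* 89.

Chandak, Y.; Shankar, S.; and Thomas, P. S. 2021. High-confidence off-policy (or counterfactual) variance estimation. *AAAI*.

Darling, D. A.; Liggett, T.; and Taylor, H. M. 1972. Optimal stopping for partial sums. *Ann. Math. Statist.* 43.

Devroye, L. 1986. *Non-Uniform Random Variate Generation*. Springer.

Dudík, M.; Erhan, D.; Langford, J.; and Li, L. 2012. Sample-efficient nonstationary policy evaluation for contextual bandits. *UAI*.

Flamich, G. 2023. Greedy Poisson rejection sampling. *NeurIPS*.

Flamich, G.; and Gündüz, D. 2026. Data compression with stochastic codes. arXiv:2602.07635.

Flamich, G.; Hill, S.; Alajaji, F.; and Linder, T. 2026. Functional information, optimal channel simulation and lossy source coding. arXiv:2611.20279.

Goc, D.; and Flamich, G. 2024. On channel simulation with causal rejection samplers. *ISIT*.

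Harsha, P.; Jain, R.; McAllester, D.; and Radhakrishnan, J. 2010. The communication complexity of correlation. *IEEE Trans. Inf. Theory* 56.

Holroyd, A. E.; and Peres, Y. 2005. Extra heads and invariant allocations. *Ann. Probab.* 33.

Hörmann, W.; Leydold, J.; and Derflinger, G. 2004. *Automatic Nonuniform Random Variate Generation*. Springer.

Jacob, P. E.; and Thiery, A. H. 2015. On nonnegative unbiased estimators. *Ann. Statist.* 43.

Kac, M. 1954. Toeplitz matrices, translation kernels and a related problem in probability theory. *Duke Math. J.* 21.

Klass, M. J. 1989. Maximizing $E\max_{1\le k\le n}S_k^+/ES_n^+$: A prophet inequality for sums of i.i.d. mean zero variates. *Ann. Probab.* 17.

Last, G.; Mörters, P.; and Thorisson, H. 2014. Unbiased shifts of Brownian motion. *Ann. Probab.* 42.

Letac, G. 1975. On building random variables of a given distribution. *Ann. Probab.* 3.

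Li, C. T.; and El Gamal, A. 2018. Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory* 64.

Li, L.; Chu, W.; Langford, J.; and Wang, X. 2011. Unbiased offline evaluation of contextual-bandit-based news article recommendation algorithms. *WSDM*.

Liggett, T. M. 2002. Tagged particle distributions or how to choose a head at random. In *In and Out of Equilibrium*. Birkhäuser.

Mandel, T.; Liu, Y.-E.; Brunskill, E.; and Popović, Z. 2016. Offline evaluation of online reinforcement learning algorithms. *AAAI*.

Mörters, P.; and Redl, I. 2017. Optimal embeddings by unbiased shifts of Brownian motion. *Bull. London Math. Soc.* 49.

Shin, S.; Pang, J.; and Jun, K.-S. 2026. Uniform race: Parameter-free approximate rejection sampling. arXiv:2609.34639.

von Neumann, J. 1951. Various techniques used in connection with random digits. *NBS Applied Mathematics Series* 12.

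---

# Supplementary Material

Throughout, $S_0:=0$, $\Delta_0:=1$, $z^\infty:=0$, and
$$I_n:=\max_{0\le j\le n}(-S_j),\qquad I_{-1}:=-1,\qquad D_n:=\Big(\min_{1\le j\le n}(-S_j)\Big)_+.$$

## A: Proofs for the Naïve Methods

Both properties follow from Lemma 1, which we prove first.

**Proof of Lemma 1.** Choose $h_j\in\mathcal H$ with $1<L_j:=\rho(h_j)\uparrow\infty$. Let
$$\eta_j:=\frac{1-m}{L_j-m},\qquad P_j:=(1-\eta_j)Q+\eta_j\,\delta_{h_j}.$$
Then $P_j\in\mathcal P$, $\eta_j\to0$, and $P_j^{\otimes n}\ge(1-\eta_j)^nQ^{\otimes n}$ as measures.

The sets $A_j:=\{\rho<L_j\}$ increase to $\mathcal H$, and $\Pi_{P_j}(A_j)\le m$. Accuracy at $P_j$ therefore gives, for every $n$,
$$m^k+\delta\ \ge\ \Pr\nolimits_{P_j}\big(N\le n,\ Y\in A_j^k\big)\ \ge\ (1-\eta_j)^n\Pr\nolimits_Q\big(N\le n,\ Y\in A_j^k\big).$$
Let $j\to\infty$ and then $n\to\infty$ to obtain the first claim.

For the second claim, choose the $h_j$ in $\{G=0\}$. Since $\hat\mu\ge0$,
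$$\mathbb E_Q[\rho G]\ \ge\ \mathbb E_{P_j}[\rho G]=\mathbb E_{P_j}[\hat\mu]\ \ge\ (1-\eta_j)^n\,\mathbb E_Q[\hat\mu;\,N\le n].$$
Hence $\mathbb E_Q[\hat\mu;\,N<\infty]\le\mathbb E_Q[\rho G]$. Choosing the $h_j$ in $\{G=1\}$ gives, in the same way,
$$\mathbb E_Q[1-\hat\mu;\,N<\infty]\le\mathbb E_Q[\rho(1-G)].$$
Add the two inequalities. ∎

**Proof of Property 1.** By Lemma 1, an exact sampler has $\Pr_Q(N<\infty)\le\mathbb E_Q[\rho]<1$. ∎

**Proof of Property 2.** Fix $Q$ with $0<\mathbb E_Q[\rho]<\infty$, and set $c:=2\mathbb E_Q[\rho]$. Such a sampler would be exact for the ratio function $\rho/c$. Lemma 1, applied to $\rho/c$, gives $\Pr_Q(N<\infty)\le1/2$. This contradicts almost sure halting under $Q$. ∎

## B: Proofs for the Running-Sum Sampler

**Proof of Theorem 2.** The event $\{\tau>n\}$ equals $\{U<D_n\}$. Since $D_n\le(1-\rho_1)_+\le1$, we get $\Pr(\tau>n)=\mathbb E[D_n]$. Next,
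$$I_n-I_{n-1}=\Big(\min_{0\le j<n}(S_j-S_n)\Big)_+.$$
Reversing the order of $\rho_1,\dots,\rho_n$ therefore shows that
$$D_n\ \overset{d}{=}\ I_n-I_{n-1}.\tag{1}$$

We now repeat the standard proof of Kac's formula. On $\{S_n\ge0\}$ we have $I_n=I_{n-1}$. On $\{S_n<0\}$ we have $I_n=(1-\rho_1)+\tilde I_{n-1}$, where $\tilde I_{n-1}$ is computed from $\rho_2,\dots,\rho_n$. By exchangeability,
$$\mathbb E[\tilde I_{n-1};\,S_n<0]=\mathbb E[I_{n-1};\,S_n<0],\qquad\mathbb E[1-\rho_1;\,S_n<0]=\tfrac1n\mathbb E[(-S_n)_+].$$
Thus
$$\Pr(\tau>n)=\mathbb E[I_n-I_{n-1}]=\mathbb E[(1-\bar\rho_n)_+].\tag{2}$$
So far we have used only that $\rho$ is nonnegative and integrable. Hence (2) holds under every law with a finite mean ratio.

When the mean is one, $\Delta_n=\frac12\mathbb E|\bar\rho_n-1|\le\sigma/(2\sqrt n)$. The limit follows from the central limit theorem, because $S_n/\sqrt n$ is bounded in $L^2$ and so uniformly integrable. ∎

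**Proof of Theorem 1.** By (2), the law of large numbers, and bounded convergence, $\tau<\infty$ almost surely.

Fix $n\ge2$, condition on $H_1,\dots,H_n$, and write $w:=\rho_n$. Let $S'_l:=S_{n-1}-S_{n-1-l}$ for $0\le l\le n-1$, and define $I'_l$ from this reversed walk. The variable $V:=1-U-S_{n-1}$ is conditionally uniform on the unit interval $(-S'_{n-1},\,1-S'_{n-1})$. Moreover,
$$S_n\ge-U\iff V\le w,$$
$$S_j<-U\ \text{ for all }1\le j<n\iff V>1+I'_{n-2}.$$
Since ratios are nonnegative, $-S'_{n-1}\le1-S'_{n-2}\le1+I'_{n-2}$. The left endpoint of the range of $V$ therefore imposes no further constraint. The conditional probability of $\{\tau=n\}$ is
$$\big(\min(w,\,1-S'_{n-1})-1-I'_{n-2}\big)_+=\min(w,\,1+I'_{n-1})-\min(w,\,1+I'_{n-2}).$$
The right side is also correct for $n=1$, where it equals $\min(w,1)$.

The reversed walk has the law of $(S_l)_{l\le n-1}$ and is independent of $H_n$. Taking expectations and telescoping gives
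$$\Pr(\tau\le n,\ H_\tau\in A)=\int_A\mathbb E\big[\min(\rho(h),\,1+I_{n-1})\big]\,P(dh)\ \le\ \Pi_P(A).$$
So the law of $H_\tau$ is dominated by $\Pi_P$. Both are probability measures, and hence they are equal. ∎

## C: Proofs for Optimality on Every Instance

Fix $P\in\mathcal P$ with $\Pr(\rho=1)<1$, and fix $z\in(0,1)$. The function
$$\psi(t):=\ln\mathbb E\big[e^{-t(\rho-1)}\big],\qquad t\ge0,$$
is finite, continuous and convex, with $\psi(0)=0$. It tends to infinity because $\Pr(\rho<1)>0$. Let $\theta>0$ be the unique solution of $\psi(\theta)=\ln(1/z)$, and define
$$dQ:=z\,e^{-\theta(\rho-1)}\,dP,\qquad m:=\mathbb E_Q[\rho].$$
Then $Q$ is a probability law, and $dQ^{\otimes n}/dP^{\otimes n}=z^ne^{-\theta S_n}$. By convexity,
$$1-m=\psi'(\theta)\ \ge\ \frac{\ln(1/z)}{\theta}\ >\ 0.\tag{3}$$
Let $\zeta$ be independent of everything else, with $\Pr(\zeta\ge n)=z^n$ for $n\ge0$. Put
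$$M:=\max_{0\le j\le\zeta}S_j,\qquad\kappa:=\mathbb E\big[e^{-\theta M}\big].$$

**Lemma 2.** *(a) Every randomized stopping time $N$ with values in $\{0,1,\dots,\infty\}$ satisfies*
$$\mathbb E[1-z^N]\ge\kappa\Pr\nolimits_Q(N=\infty).$$
*(b) We have $\mathbb E[1-z^\tau]\le\kappa(1-m)+(1-z)$. The last term can be dropped if $\rho$ is integer-valued.*

**Proof.** On $\{N\le\zeta\}$, let $M_N:=\max_{N\le j\le\zeta}S_j$. Given this event and the past up to time $N$, the variable $M_N-S_N$ has the law of $M$. This follows from the strong Markov property and the memorylessness of $\zeta$. Therefore
$$\mathbb E\big[1-e^{-\theta M_N};\,N\le\zeta\big]=\mathbb E[z^N]-\kappa\,\mathbb E\big[z^Ne^{-\theta S_N};\,N<\infty\big]=\mathbb E[z^N]-\kappa\Pr\nolimits_Q(N<\infty).\tag{4}$$
Since $M_N\le M$ and $M\ge0$, the left side is at most $\mathbb E[1-e^{-\theta M}]=1-\kappa$. Rearranging gives (a).

For (b), take $N=\tau$. Equation (2) under $Q$ and the law of large numbers give $\Pr_Q(\tau<\infty)=m$.

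On $\{\tau>\zeta\}$ we have $M=0$. On $\{\tau\le\zeta\}$ we have $M_\tau=\max_{1\le j\le\zeta}S_j$, because $S_j<-U\le S_\tau$ for $1\le j<\tau$. On that event the positive and negative parts of $M_\tau$ are $M$ and $D_\zeta$, so
$$1-e^{-\theta M_\tau}=\big(1-e^{-\theta M}\big)-\big(e^{\theta D_\zeta}-1\big).$$
Substituting into (4) yields the identity
$$\mathbb E[1-z^\tau]=\kappa(1-m)+\mathbb E\big[e^{\theta D_\zeta}-1;\,\tau\le\zeta\big].\tag{5}$$
On $\{\tau\le\zeta\}$ we have $D_\zeta\le U<1$. If $\rho$ is integer-valued, this forces $D_\zeta=0$, and the last term of (5) vanishes.

In general, replace $\{\tau\le\zeta\}$ by the larger event $\{\zeta\ge1\}$. The last term of (5) is then at most
$$\begin{aligned}
(1-z)\sum_{n\ge1}z^n\,\mathbb E\big[e^{\theta D_n}-1\big]
&\overset{(i)}{=}(1-z)\sum_{n\ge1}z^n\,\mathbb E\big[e^{\theta I_n}\big(e^{-\theta I_{n-1}}-e^{-\theta I_n}\big)\big]\\
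&\overset{(ii)}{=}(1-z)\sum_{n\ge1}\mathbb E_Q\big[e^{-\theta I_{n-1}}-e^{-\theta I_n}\big]\\
&\le1-z.
\end{aligned}$$
Step (i) uses (1). Step (ii) uses that $I_n=-S_n$ whenever $I_n>I_{n-1}$, followed by the change of measure. The final sum telescopes. ∎

**Proof of Theorem 3.** Lemma 1 gives $\Pr_Q(N=\infty)\ge1-m$. By Lemma 2, for every $z\in(0,1)$,
$$\mathbb E[1-z^\tau]\le\mathbb E[1-z^N]+(1-z),\tag{6}$$
without the last term in the integer-valued case. Integrate against $\Lambda$ and apply Tonelli's theorem. ∎

**Proof of Corollary 1.** Let $\rho_i'$ be independent copies of the ratios, and let $\epsilon_i$ be independent random signs. Symmetrization and Jensen's inequality give
$$4n\Delta_n=2\,\mathbb E|S_n|\ \ge\ \mathbb E\Big|\sum_{i\le n}\epsilon_i\,|\rho_i-\rho_i'|\Big|\ \ge\ \mathbb E|\rho_1-\rho_1'|\cdot\mathbb E\Big|\sum_{i\le n}\epsilon_i\Big|.$$
Thus $\Delta_n\ge c/\sqrt n$ for some $c>0$, and
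$$\mathbb E[\sqrt\tau]=\sum_{n\ge0}\big(\sqrt{n+1}-\sqrt n\big)\Delta_n=\infty.$$
Theorem 3 gives $\mathbb E[\sqrt N]=\infty$.

Dividing (6) by $1-z$ gives
$$\sum_{n\ge0}z^n\Pr(N>n)\ \ge\ \sum_{n\ge0}z^n\Delta_n-1.$$
The sum on the right diverges as $z\uparrow1$. So there is no $c'<1$ with $\Pr(N>n)\le c'\Delta_n$ for all large $n$. ∎

## D: Proofs for Drawing Many Samples

**Proof of Theorem 4.** The time $\tau_k$ is a sum of $k$ independent copies $\tau^{(i)}$ of $\tau$. If $\tau_k>k+n$, then $\sum_i\min(\tau^{(i)}-1,n)\ge n$. By Markov's inequality and (2),
$$\Pr(\tau_k>k+n)\le\frac kn\sum_{j=1}^n\Delta_j=\frac kn\,\mathbb E[I_n].$$
Klass (1989) proved that the partial sums $W_j$ of i.i.d. mean-zero variables satisfy
$$\mathbb E\Big[\max_{j\le n}(W_j)_+\Big]\le\Big(2-\frac1n\Big)\mathbb E[(W_n)_+].$$
With $W_j=-S_j$ this gives $\mathbb E[I_n]\le2n\Delta_n$, which proves the first bound.

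For the second bound, use the tilt of Appendix C with $z=e^{-1/n}$, so that $\mathbb E[e^{-\theta S_n}]=e$. Since $\mathbb E[S_n]=0$ and $y_+\le e^{y-1}$ for all real $y$,
$$\mathbb E[(\theta S_n)_+]=\mathbb E[(-\theta S_n)_+]=\theta n\Delta_n\le1.$$
By (3), it follows that $1-m\ge1/(n\theta)\ge\Delta_n$.

Put $x:=k\Delta_n$. Lemma 1 gives $\Pr_Q(N\le n)\le m^k\le e^{-x}$. On $\{\theta S_n\le x/2\}$, the likelihood ratio $z^ne^{-\theta S_n}$ is at least $e^{-1-x/2}$. Hence
$$\Pr(N\le n)\le\Pr(\theta S_n>x/2)+e^{1+x/2}\Pr\nolimits_Q(N\le n)\le\frac2x+e^{1-x/2}\le\frac4x.\qquad∎$$

**Proof of Theorem 5.** By Theorem 2, as $z\uparrow1$,
$$\mathbb E[1-z^\tau]=(1-z)\sum_{n\ge0}z^n\Delta_n\sim\sigma\sqrt{(1-z)/2}.$$
Taking $z=e^{-s/k^2}$ gives $\mathbb E[e^{-s\tau_k/k^2}]=(\mathbb E[z^\tau])^k\to e^{-\sigma\sqrt{s/2}}$. The limit law follows from the identity $\mathbb E[e^{-a/Z^2}]=e^{-\sqrt{2a}}$.

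For the lower bound, let $g:=\min(\rho,c)-\mathbb E[\min(\rho,c)]$, with $c$ large enough that $v:=\mathbb V[g]>0$. Both $g$ and $(\rho-c)_+$ are nondecreasing functions of $\rho$, so
$$\mathbb E[\rho g]=v+\mathrm{Cov}\big((\rho-c)_+,g\big)\ge v.$$
Define $c_\pm:=\mathbb E[e^{\pm tg}]$ and $dQ_\pm:=e^{\pm tg}\,dP/c_\pm$. Because $g$ is bounded, as $t\downarrow0$,
$$\ln(c_+c_-)=vt^2+O(t^3),\qquad m_-:=\mathbb E_{Q_-}[\rho]\le1-vt+O(t^2).$$
Choose $t=t_k$ so that $c_+c_-=e^{2s/k^2}$. Then $kt_k\to\sqrt{2s/v}$. Thus $m_-<1$ for large $k$, and $\limsup_k m_-^k\le e^{-\sqrt{2sv}}$.

The likelihood ratios $L_n^\pm:=dQ_\pm^{\otimes n}/dP^{\otimes n}$ satisfy $L_n^+L_n^-=e^{-2sn/k^2}$. By the Cauchy–Schwarz inequality and Lemma 1,
$$\mathbb E\big[e^{-sN_k/k^2}\big]=\mathbb E\Big[\sqrt{L^+_{N_k}L^-_{N_k}}\Big]\le\sqrt{\Pr\nolimits_{Q_+}(N_k<\infty)\,\Pr\nolimits_{Q_-}(N_k<\infty)}\le\sqrt{m_-^k+\delta_k}.$$
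The limit superior is therefore at most $e^{-\sqrt{sv/2}}$. Finally, $v\to\sigma^2$ as $c\to\infty$. ∎

## E: Proofs for Black-Box Densities

**Proof of Theorem 6.** We first prove a local statement that implies both parts.

Let $\nu$ be a nondegenerate, finitely supported law on $[0,\infty)$ with mean one and rational probabilities. Let $\tau$ be the running time of Algorithm 1 when $\rho\sim\nu$. Fix an interval $J$ of length $a>0$. Fix also nonnegative values of the density outside $J$, with integral $1-a$.

Split $J$ into $K$ equal cells, where $K\to\infty$ through multiples of a common denominator of the probabilities of $\nu$. Fill the cells with values in the exact proportions $\nu$, in uniformly random order. Call the resulting random density $F_K$. We claim that
$$\liminf_{K\to\infty}\mathbb E_{F_K}[\varphi(N)]\ \ge\ a\big(\mathbb E[\varphi(\tau)]-\varphi(1)\big),\tag{7}$$
where the expectation on the left also averages over $F_K$.

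*Reduction to a stopping time.* Fix $z\in(0,1)$ and $n\ge1$. Take $Q,m,\kappa$ from Appendix C, with $P=\nu$ and $\rho$ the identity. Run the generator against a tape of values as follows. Queries outside $J$ receive the fixed values. A cell of $J$ is assigned the next tape value when it is first queried.

Let $N'$ be the number of tape values read if the generator halts after reading at most $n$ of them, and let $N':=\infty$ otherwise. This is a randomized stopping time for the tape.

Under a uniformly random filling, successive new cells reveal a sample without replacement. As $K\to\infty$, its first $n$ terms are within $o(1)$ of an i.i.d. sample in total variation. Since $N$ is at least the number of cells queried,
$$\mathbb E_{F_K}[z^N]\le\mathbb E_\nu[z^{N'}]+z^{n+1}+o(1).\tag{8}$$

*Hiding the missing mass.* Now fill the cells in uniformly random order with proportions that converge to $Q$. On this function, the generator halts after querying at most $n$ cells with probability $\Pr_Q(N'<\infty)+o(1)$.

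Choose one cell independently and uniformly, and raise its value until the function integrates to one. The result is a density that gives this cell mass $a(1-m)+o(1)$.

Consider a run on the unmodified function that halts after querying at most $n$ cells. With conditional probability at least $1-(n+1)/K$, the chosen cell is not queried and does not contain the output. In that case the run on the modified function is identical, and its output misses the chosen cell. Exactness for the modified function therefore implies
$$\Pr\nolimits_Q(N'<\infty)\le1-a(1-m)+o(1).$$

By Lemma 2(a), $\mathbb E_\nu[1-z^{N'}]\ge a\kappa(1-m)-o(1)$. Combine this with (8), let $K\to\infty$ and then $n\to\infty$, and apply Lemma 2(b):
$$\liminf_{K\to\infty}\mathbb E_{F_K}[1-z^N]\ \ge\ a\kappa(1-m)\ \ge\ a\big(\mathbb E[1-z^\tau]-(1-z)\big).$$
The law of $F_K$ does not depend on $z$, so Fatou's lemma gives (7).

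*Part (a).* Take $J=[0,1)$ in (7), and let $\nu$ be the distribution of values of $f_0$.

*Part (b).* Let $\nu$ be uniform on $\{1-\eta,1+\eta\}$. As shown in the proof of Corollary 1, $\mathbb E[\sqrt\tau]=\infty$.

Start with $f^{(0)}\equiv1$ and $a_0=1$. Suppose that the density $f^{(j-1)}$ equals one on $[0,a_{j-1})$. Apply (7) with $J=[a_{j-1}/2,\,a_{j-1})$. This gives a density $f^{(j)}$ that differs from $f^{(j-1)}$ only on $J$ and satisfies $\mathbb E_{f^{(j)}}[\sqrt N]>j$.

The generator makes finitely many queries almost surely. By monotone convergence, there is $a_j\in(0,a_{j-1}/2]$ with
$$\mathbb E_{f^{(j)}}\big[\sqrt N;\ \text{no query lies in }(0,a_j)\big]>j.$$
The pointwise limit $f$ of the $f^{(j)}$ is a density with values in $\{1-\eta,1,1+\eta\}$. It agrees with $f^{(j)}$ outside $(0,a_j)$. Hence $\mathbb E_f[\sqrt N]>j$ for every $j$. ∎

## F: Proofs for Communicating a Sample

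**Proof of Theorem 7.** If $\rho=1$ almost surely, then $\tau=1$ and there is nothing to prove. Otherwise, for $s>0$ use the notation of Appendix C with $z=e^{-s}$, and write $\theta(s)$ for $\theta$.

For $x\ge0$, let $R$ be the first $j$ with $-S_j>x$. Then
$$\Pr(I_\zeta>x)=\mathbb E[z^R]\le e^{-\theta x}\,\mathbb E\big[z^Re^{-\theta S_R};\,R<\infty\big]\le e^{-\theta x}.$$
So $\mathbb E[I_\zeta]\le1/\theta(s)$. By (2),
$$\mathbb E[z-z^\tau]=(1-z)\sum_{n\ge1}z^n\,\mathbb E[I_n-I_{n-1}]=(1-z)\,\mathbb E[I_\zeta]\le\frac s{\theta(s)}.$$
Let $E_1(y):=\int_y^\infty e^{-s}s^{-1}\,ds$. The identity $\ln\tau=\int_0^\infty(e^{-s}-e^{-s\tau})s^{-1}\,ds$ now gives
$$\mathbb E[\ln\tau]\le\int_0^1\frac{ds}{\theta(s)}+E_1(1).$$

Define $\chi(t):=t-1+\mathbb E[e^{-t\rho}]$. Then $\chi(0)=0$, $\chi(2)\ge1$, and
$$\chi'(t)=\mathbb E\big[\rho\,(1-e^{-t\rho})\big]>0\qquad\text{for }t>0.$$
The inequality $\ln y\le y-1$ gives $\psi\le\chi$, so $\theta(s)\ge\chi^{-1}(s)$. Substituting $s=\chi(t)$,
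$$\int_0^1\frac{ds}{\theta(s)}\le\int_0^2\frac{\chi'(t)}t\,dt=\mathbb E\Big[\rho\,\big(\ln(2\rho)+\gamma+E_1(2\rho)\big);\ \rho>0\Big].$$
Here $\gamma$ is Euler's constant, and we used $\int_0^y(1-e^{-u})u^{-1}\,du=\ln y+\gamma+E_1(y)$. Since $E_1(y)\le1/y$,
$$\mathbb E[\ln\tau]\le\mathbb E[\rho\ln\rho]+\ln2+\gamma+\tfrac12+E_1(1).$$
The constant is less than $0.694+0.578+0.5+0.220<2$. ∎

**Proof of Corollary 2.** Finite mutual information implies $P_{Y|X}\ll P_Y$ almost surely. Theorem 1, applied conditionally on $X$, gives the joint law. Averaging Theorem 7 over $X$ gives
$$\ell:=\mathbb E[\log_2\tau]\le\mathcal I+2\log_2e<\mathcal I+3.$$
A positive integer-valued variable whose base-two logarithm has mean $\ell$ has entropy at most $\ell+\log_2(\ell+1)+1$ bits (Li and El Gamal 2018). The entropy of $\tau$ is therefore at most
$$\mathcal I+4+\log_2(\mathcal I+4)\le\mathcal I+\log_2(\mathcal I+1)+6.\qquad∎$$
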